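# The Minimax Rate of Dynamic Survival Analysis with Controlled Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counting processes whose log-intensity is the sum of an $s_0$-sparse linear function of $s$ static features and a hidden state. The state solves a controlled differential equation driven by a $d$-dimensional path, which is seen only at times $t_0<\dots<t_K$. For this model, Bleistein et al. (2024) proved a risk bound with a stochastic term in $n^{-1/2}$ and left fast rates open. We construct a signature estimator whose Kullback–Leibler risk is at most a constant times

$$\sum_k (t_{k+1}-t_k)^3+\frac{d\log n+s_0\log(es/s_0)}{n}.$$

No eigenvalue condition on the design is needed. The bound holds under the original assumptions, and also for every real-analytic Lipschitz vector field on any finite horizon. A minimax lower bound matches each term, logarithms included. Although the likelihood is not convex, the rate is attained in polynomial time when $d$ and $s_0$ are fixed.

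## 1. Introduction

The risk that a patient relapses or a machine fails depends on a whole history of measurements. Bleistein, Nguyen, Fermanian and Guilloux (2024) summarize this history by a scalar state. Individual $i$, with static features $\mathbf W^i$ and path $x^i$, has intensity

$$\lambda^i_\star(t)=\exp\big(z^i_\star(t)+\beta_\star^\top\mathbf W^i\big),\qquad dz^i_\star(t)=\mathbf G_\star(z^i_\star(t))^\top dx^i(t),\quad z^i_\star(0)=0. \tag{1}$$

The field $\mathbf G_\star:\mathbb R\to\mathbb R^d$ and the vector $\beta_\star\in\mathbb R^s$ are unknown, and the state is never observed.

**The known guarantee.** Their estimator, CoxSig, replaces $z_\star^i$ by a linear function of the signature of depth $N$, fitted with a Lasso penalty. Their Theorem 3.1 bounds its excess negative log-likelihood by a quantity of order

$$\frac1N\Big[\frac{(dL)^{N+1}\Gamma_{N+1}}{(N+1)!}\Big]^2+c(N)|D|^2\sum_{k\le N}d^k\Gamma_k^2+\sqrt{\frac{\log(Nd^N)}n}\sum_{k\le N}d^k\Gamma_k+s_0\sqrt{\frac{\log s}n}. \tag{2}$$

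Here $L$ bounds the length of the paths, $|D|$ is the mesh of the grid, and $\Gamma_k$ bounds the coefficients of level $k$. Their assumptions allow $\Gamma_k\ge c^kk!$. In that case the third term forces $N=O(\log n/\log\log n)$, and (2) decays more slowly than any power of $n$. They point to rates in $n^{-1}$ as an open problem.

**Other rates for signatures and intensities.** Generalization bounds in $n^{-1/2}$ for controlled systems appear in Fermanian et al. (2021), Hanson and Raginsky (2024) and Bleistein and Guilloux (2024). Horvath et al. (2026) study signature regression for functionals of diffusions under conditions on the Gram matrix. For analytic functionals, their least squares bound is polynomially slower than $1/n$. The preprint arXiv:2612.11727 reports a risk $n^{-1+o(1)}$ for signature ridge regression when the contributions of the levels decay factorially. In our setting they may decay only geometrically, or even grow. For intensities, Lemler (2016) obtains fast Lasso rates under a restricted eigenvalue condition. Gusev et al. (2026) quantify what sampling hides about the terminal state of a known equation. We know of no earlier fast rate or minimax lower bound for (1).

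**Contributions.** We prove a fast risk bound (Theorem 3.1), show that it is optimal (Theorem 3.2), and attain it in polynomial time (Theorem 3.3).

The estimator and the algorithm rest on one observation. The roughly $d^N$ signature coefficients of the state are polynomials in only $dN$ Taylor coefficients of $\mathbf G_\star$. If the Taylor coefficient of order $r$ has weight $r+1$, these polynomials have weighted degree at most $2N$. The associated weighted Bézout number is

$$\prod_{r=0}^{N-1}\Big(\frac{2N}{r+1}\Big)^d\le(2e)^{dN}. \tag{3}$$

Its logarithm controls the variance, and the number itself controls the cost of global optimization. For $N\asymp\log n$ these are $O(d\log n)$ and $n^{O(d)}$. Ordinary degrees would lose a factor $\log\log n$ in the risk and give a superpolynomial running time.

Several tools are borrowed. Grading by Taylor coefficients is familiar from multi-index expansions (Bruned et al., 2025). Resummation by a conformal map is classical, and we use the logarithmic map of Barvinok (2016). Our entropy estimate combines the theorem of Warren (1968) with random hyperplanes, in the spirit of Dudley (1978) and Plan and Vershynin (2014). Zhang and Kileel (2023) give covering bounds for polynomial images in terms of ordinary degrees. Chaining was applied to counting processes by Gaïffas and Guilloux (2009). The optimization step adapts the eigenvalue method of Hanzon and Jibetean (2003) to weighted degrees.

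**Summary.** Section 2 sets out the model and the class of estimators. Section 3 states and discusses the three theorems. Appendix A collects the tools, and Appendix B proves the theorems.

## 2. Modelling Intensities with Constrained Signatures

### 2.1. The Data

We observe $n$ i.i.d. individuals on $[0,\tau]$. Relative to its own filtration, individual $i$ has features $\mathbf W^i$ known at time $0$, an adapted path $x^i$, a predictable at-risk indicator $Y^i$, and a counting process $N^i$ such that

$$M^i(t)=N^i(t)-\int_0^t\lambda^i_\star(v)Y^i(v)\,dv$$

is a martingale. Events may recur. The last coordinate of $x^i$ is time, and $2\le d\le n$.

The path is recorded on a grid $D=\{0=t_0<\dots<t_K=\tau\}$. The value at $t_K$ is never used. Put

$$\sigma(D)=\sum_{k<K}(t_{k+1}-t_k)^3\le\tau|D|^2 .$$

**Assumption 1.** The paths $x^i$ are $L_x$-Lipschitz for the Euclidean norm.

**Assumption 2.** $\|\mathbf W^i\|_\infty\le B_{\mathbf W}$.

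Let $L=L_x\tau$, and let $\mathcal X$ be the set of continuous paths in $\mathbb R^d$ of length at most $L$. For $t\in(t_k,t_{k+1}]$, let $x^{i,D}_{[0,t]}\in\mathcal X$ be the polygonal line through $x^i(t_0),\dots,x^i(t_k)$. It depends only on measurements made before $t$.

### 2.2. The Latent Dynamics

**Assumption 3.** The field $\mathbf G_\star$ is $L_{\mathbf G}$-Lipschitz and $\|\mathbf G_\star(0)\|\le L_{\mathbf G}$. Moreover $\|\beta_\star\|_1\le B_\beta$ and $\|\beta_\star\|_0\le s_0$, where $1\le s_0\le s$.

Write $z_{\mathbf G}(x)$ for the terminal value of the solution of $dz=\mathbf G(z)^\top dx$ started at $0$. Grönwall's lemma gives $|z_{\mathbf G_\star}(x)|\le\|\mathbf G_\star(0)\|Le^{L_{\mathbf G}L}$ on $\mathcal X$.

For a smooth field $\mathbf G=(G^1,\dots,G^d)$ and a word $I=(i_1,\dots,i_k)$, put $V_j=G^j\partial_z$ and $V_I=V_{i_1}\cdots V_{i_k}$. For the true field, let

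$$\Gamma_k=\max_{|I|=k}\ \sup_{x\in\mathcal X}\big|(V_I\,\mathrm{id})(z_{\mathbf G_\star}(x))\big|.$$

Set $Z=\lceil e^{4L_{\mathbf G}L}\rceil$.

**Assumption 4.** At least one of the following holds.

- **(a)** $\mathbf G_\star$ is smooth and $(dL)^k\Gamma_k/k!\le A$ for all $k\ge1$.
- **(b)** $\mathbf G_\star$ extends holomorphically to $\{|\Re z|<2Z,\ |\Im z|<R\}$, with norm at most $A$.

Bleistein et al. (2024) require the sequence in (a) to tend to zero, and they bound $\|\mathbf W^i\|_2$. Their assumptions therefore imply ours. Every real-analytic field satisfies (b) for some $A$ and $R$, whatever the horizon.

We call $\tau,L_x,B_{\mathbf W},B_\beta,L_{\mathbf G},A,R$ the *structural constants*. They are all positive.

### 2.3. Expanding the State in the Signature

The signature coordinates are $\mathbf S^I(x)=\int_{u_1<\dots<u_k}dx^{(i_1)}(u_1)\cdots dx^{(i_k)}(u_k)$. Iterating the chain rule gives the Chen–Fliess formula (Fliess, 1981). For smooth $\varphi$,

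$$\varphi(z_{\mathbf G}(x))=\varphi(0)+\sum_{1\le|I|\le N}(V_I\varphi)(0)\,\mathbf S^I(x)+\sum_{|I|=N+1}\int_{u_1<\dots<u_{N+1}}(V_I\varphi)(z(u_1))\prod_l dx^{(i_l)}(u_l). \tag{4}$$

The *jet* of $\mathbf G$ is the vector $g\in\mathbb R^{dN}$ with entries $g_{j,r}=(G^j)^{(r)}(0)/r!$, $0\le r<N$. We give $g_{j,r}$ the weight $r+1$. The weighted degree of a monomial is the sum of the weights of its factors.

By induction on $k=|I|$, the function $V_I\varphi$ is a sum of terms of the following form: a derivative $\varphi^{(l)}$ with $1\le l\le k$, times $k$ components of $\mathbf G$ that carry $k-l$ derivatives in total. Hence, for $k\le N$,

$$a_I(g)=(V_I\,\mathrm{id})(0)\qquad\text{and}\qquad e_I(g)=(V_I\exp)(0)$$

are integer polynomials in $(g_{j,r})_{r<k}$ of weighted degree at most $2k-1$. Put

$$z_k(g,x)=\sum_{|I|=k}a_I(g)\,\mathbf S^I(x).$$

### 2.4. The Class of Estimators

Under (b) the series $\sum_kz_k$ may diverge, so we damp its terms. Fix $\delta>0$ and let

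$$\psi(\zeta)=-\delta\log\big(1-(1-e^{-1/\delta})\zeta\big),\qquad \varrho=\frac{1-e^{-5/(4\delta)}}{1-e^{-1/\delta}}>1 .$$

Let $\omega_{N,k}$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^N$ in $\psi(\zeta)^k$, and set

$$F_N(g,x)=\sum_{k=1}^N\omega_{N,k}\,z_k(g,x).$$

Fix also $H>0$, and let $U_\delta=\{\varepsilon\in\mathbb C:|\varepsilon|<4/3,\ |\Im\varepsilon|<2\delta\}$. A vector $g\in\mathbb R^{dN}$ is *admissible* if, for each $x\in\mathcal X$, some holomorphic function $\Phi$ on $U_\delta$ satisfies

$$|\Phi|\le H,\qquad \Phi(\varepsilon)=\sum_{k=1}^Nz_k(g,x)\varepsilon^k+O(\varepsilon^{N+1}). \tag{5}$$

Our parameter set and intensities are

$$\Theta_N=\{\theta=(g,\beta):\ g\text{ admissible},\ \|\beta\|_1\le B_\beta,\ \|\beta\|_0\le s_0\},$$

$$\lambda^{i,D}_\theta=\exp f^i_\theta,\qquad f^i_\theta(t)=F_N\big(g,x^{i,D}_{[0,t]}\big)+\beta^\top\mathbf W^i.$$

As in CoxSig, the log-intensity is linear in the truncated signature. Its coefficients are now constrained to the form $\alpha_I=\omega_{N,|I|}\,a_I(g)$, and admissibility replaces the bound on their norm. The algorithm of Theorem 3.3 enforces admissibility through explicit polynomial inequalities.

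## 3. Theoretical Guarantees

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the structural constants, $\delta$ and $H$. They do not depend on $n,d,s,s_0,N,D$, or on the law of the covariates and the censoring.

### 3.1. The Learning Problem

The negative log-likelihood is

$$\ell^D_n(\theta)=\frac1n\sum_{i=1}^n\Big(\int_0^\tau e^{f^i_\theta}Y^i\,dt-\int_0^\tau f^i_\theta\,dN^i\Big).$$

Let $\ell^\star_n$ be the same expression with $f^i_\star=\log\lambda^i_\star$ in place of $f_\theta^i$. We take any measurable $\hat\theta\in\Theta_N$ with

$$\ell^D_n(\hat\theta)\le\inf_{\Theta_N}\ell^D_n+1/n. \tag{6}$$

With $\Psi(v)=e^v-1-v$, the empirical and population divergences are

$$\mathrm{KL}_n(\theta)=\frac1n\sum_{i=1}^n\int_0^\tau\Psi(f^i_\theta-f^i_\star)\,\lambda^i_\star Y^i\,dt,\qquad \mathrm{KL}(\theta)=\mathbb E\,\mathrm{KL}_n(\theta).$$

The expectation is taken at fixed $\theta$, so $\mathrm{KL}(\hat\theta)$ is the excess loss on a new individual. We control three criteria at once:

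$$\mathcal R_n(\theta)=\max\big\{|\ell^D_n(\theta)-\ell^\star_n|,\ \mathrm{KL}_n(\theta),\ \mathrm{KL}(\theta)\big\}.$$

The rate is

$$\mathfrak r_n=\sigma(D)+\frac{d\log n}{n}+\frac{s_0\log(es/s_0)}n .$$

### 3.2. A Fast Risk Bound

**Theorem 3.1.** *Let Assumptions 1–4 hold. There are $\delta_0,H_0>0$, depending only on the structural constants, with the following property. Fix $\delta\le\delta_0$ and $H\ge H_0$, and take $N=\lceil\log n/\log\varrho\rceil$. For every $u\ge1$, with probability at least $1-e^{-u}$, the estimator (6) satisfies*

$$\mathcal R_n(\hat\theta)\le C\Big(\mathfrak r_n+\frac un\Big).$$

*In particular $\mathbb E\,\mathcal R_n(\hat\theta)\le C\,\mathfrak r_n$.*

Appendix B.4 gives a version for every depth. Four points of comparison with (2) are worth noting.

1. Both stochastic terms have the fast rate, and no Gram matrix has to be well conditioned.
2. The factor $\sum_kd^k\Gamma_k$ is gone. The variance is linear in the number of channels.
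3. The discretization bias no longer grows with the depth. An isolated gap of length $h$ costs $h^3$ instead of $h^2$.
4. The bound holds out of sample, and it covers horizons on which the signature series diverges.

### 3.3. A Matching Lower Bound

In the next statement, an estimator $\hat f$ is any measurable rule that turns the sample into a log-intensity, that is, a function of time, the sampled path and the static features. Its divergence $\mathrm{KL}(\hat f)$ is defined as above.

**Theorem 3.2.** *Fix structural constants with $L_x>1$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3 and 4(b). If $n\ge C$, $d\le n^{1/4}$ and $s_0^2\log(es/s_0)\le n$, then for every grid*

$$\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \mathbb E_P\,\mathrm{KL}(\hat f)\ge c\,\mathfrak r_n .$$

*The same holds with 4(a) in place of 4(b), with constants that also depend on $d$.*

The condition $L_x>1$ only lets the channels other than time move. In case (a), the laws that force the terms $\sigma(D)$ and $(\log n)/n$ satisfy all the assumptions of Bleistein et al. (2024). So under their assumptions the best uniform rate in $n$ is exactly $(\log n)/n$.

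### 3.4. Computation

The set $\Theta_N$ is not convex, and a grid search over the jets takes superpolynomial time. For the next result, the data and the structural constants are given as rational numbers, and we know which case of Assumption 4 holds.

**Theorem 3.3.** *Fix $d$ and the structural constants. For suitable $\delta$ and $H$, a deterministic algorithm returns $\tilde\theta\in\Theta_N$ satisfying the conclusions of Theorem 3.1. Its number of bit operations is at most $(Cns_0s)^{s_0}$ times a polynomial in $n$ and the length of the input.*

In particular, the minimax rate is attained in polynomial time when $s_0$ is fixed.

## 4. Conclusion

In the range of Theorem 3.2, the minimax risk of the controlled latent state model has order $\mathfrak r_n$. The term $d(\log n)/n$ is the familiar cost of estimating $d$ analytic functions of one variable from direct noisy observations (see Golubev et al., 1996). Hiding the state, censoring the events and allowing degenerate designs do not increase this order.

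**Limitations.** Our guarantees concern a constrained estimator, and we claim no fast rate for the Lasso version of CoxSig. The tuning uses the structural constants and $s_0$. The exponent in the running time is large and grows with $d$, so Theorem 3.3 is a complexity result and we report no experiments. We treat neither vector-valued states nor fields of finite smoothness.

# Supplementary Material

## A. Supplementary Mathematical Elements

### A.1. Results from the Literature

We write $\mathcal N(T,\rho,\epsilon)$ for the covering number of $T$ at radius $\epsilon$ in the semimetric $\rho$.

**Warren's theorem** (Warren, 1968). Take $T\ge m$ real polynomials in $m$ variables, of degree at most $\Delta$, where $\Delta\ge1$. The set where none of them vanishes has at most $(4e\Delta T/m)^m$ connected components.

**Bernstein's inequality** (Massart, 2007, Proposition 2.9). Let $\xi_i$ be i.i.d. with $\mathbb E|\xi_1|^p\le p!\,a^2b^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-v}$, their average is within $C(a\sqrt{v/n}+bv/n)$ of its mean. Here $C$ is universal.

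**Chaining** (Dirksen, 2015, Theorem 3.5, with the $\gamma$-functionals bounded by entropy integrals). Suppose a separable process satisfies $\mathbb P(|X_t-X_{t'}|>\sqrt v\,\rho_2(t,t')+v\rho_1(t,t'))\le2e^{-v}$ for all $v\ge0$. Fix $t'\in T$ and $v\ge1$. With probability at least $1-e^{-v}$, and with $C$ universal,

$$\sup_{t\in T}|X_t-X_{t'}|\le C\Big(\int_0^\infty\!\Big[\sqrt{\log\mathcal N(T,\rho_2,\epsilon)}+\log\mathcal N(T,\rho_1,\epsilon)\Big]d\epsilon+\sqrt v\operatorname{diam}_{\rho_2}T+v\operatorname{diam}_{\rho_1}T\Big).$$

**Packings** (Massart, 2007, Lemmas 4.7 and 4.10). The cube $\{0,1\}^m$ has a subset of cardinality at least $e^{m/8}$ whose Hamming distances exceed $m/4$. If $s\ge4s_0$, the vectors of $\{0,1\}^s$ with $s_0$ ones have a subset of cardinality at least $(s/s_0)^{s_0/5}$ whose distances exceed $s_0/2$.

### A.2. Resummation

**Lemma A.1.** *Let $\Phi$ be holomorphic on $U_\delta$ and bounded by $H'$, with Taylor coefficients $c_k$ at $0$. For all $J\ge1$,*

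$$\Big|\Phi(1)-c_0-\sum_{k=1}^J\omega_{J,k}c_k\Big|\le\frac{H'\varrho^{-J}}{\varrho-1}.$$

*Proof.* The series $\psi$ has nonnegative coefficients, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(\varrho)=5/4$. For $|\zeta|\le\varrho$ the argument of the logarithm has positive real part. Thus $|\psi(\zeta)|\le5/4$ and $|\Im\psi(\zeta)|\le\pi\delta/2$, so $\psi(\zeta)\in U_\delta$. By Cauchy's estimate, the $j$-th coefficient of $\Phi\circ\psi$ has modulus at most $H'\varrho^{-j}$. The expression to be bounded is the sum of these coefficients over $j>J$. ∎

For admissible $g$, $x\in\mathcal X$ and $J\le N$, it follows that

$$|F_J(g,x)|\le C,\qquad|F_N(g,x)-F_J(g,x)|\le C\varrho^{-J}. \tag{7}$$

In particular, $|f^i_\star|$ and all $|f^i_\theta|$, $\theta\in\Theta_N$, are bounded by a constant $B$.

### A.3. Entropy and Weighted Degrees

In the next two lemmas, the variables $y_1,\dots,y_m$ have integer weights $1\le w_j\le\Delta$.

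**Lemma A.2.** *Let $E$ be a finite-dimensional space with a Hilbert seminorm. Let $\Pi:\mathbb R^m\to E$ be a polynomial map of weighted degree at most $\Delta$, and suppose $\prod_j(\Delta/w_j)\le(2e)^m$. For $0<\epsilon\le r$, any subset of $\Pi(\mathbb R^m)$ lying in a ball of radius $r$ is covered by $(900\,r/\epsilon)^{2m}$ balls of radius $\epsilon$ centred in that subset.*

*Proof.* Passing to a quotient, we may assume the seminorm is a norm. Let $v_0$ be the centre of the ball. It suffices to bound the size $M\ge2$ of an $\epsilon$-separated family $v_a=\Pi(y^a)$ in the ball.

The vectors $\tilde v_a=(v_a-v_0,r)\in E\times\mathbb R$ have norm at most $\sqrt2\,r$. The triangle with vertices $0,\tilde v_a,\tilde v_b$ has base at least $\epsilon$ and height at least $r$, so its angle at $0$ has sine at least $\epsilon/(2r)$. A Gaussian hyperplane through $0$ therefore separates $\tilde v_a$ from $\tilde v_b$ with probability at least $\epsilon/(2\pi r)$. By a union bound, some $T=\lceil4\pi(r/\epsilon)\log M\rceil$ hyperplanes separate all pairs and contain no $\tilde v_a$. This gives polynomials $Q_1,\dots,Q_T$ of weighted degree at most $\Delta$ whose sign vectors at $y^1,\dots,y^M$ are distinct and have no zero entry.

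Rescale the variables so that all $y^a$ lie in $(-1,1)^m$. Substitute $y_j=\mathsf T_{w_j}(u_j)$, where $\mathsf T_w$ is the Chebyshev polynomial of degree $w$. Each $Q_l$ becomes a polynomial in $u$ of ordinary degree at most $\Delta$. Add the $m$ polynomials $\mathsf T'_{w_j}(u_j)$ to the list.

A point of $(-1,1)$ has one preimage under $\mathsf T_w$ in each of the $w$ components of $\{\mathsf T_w'\ne0\}$. So the points $y^a$ have $M\prod_jw_j$ preimages in total, and these lie in distinct components of the set where no listed polynomial vanishes. Warren's theorem gives

$$M\prod_jw_j\le\big(4e\Delta(1+T/m)\big)^m .$$

With $\mu=M^{1/m}$, and using $\log\mu\le\sqrt\mu$, we obtain

$$\mu\le8e^2\big(2+4\pi(r/\epsilon)\log\mu\big)\le900\,(r/\epsilon)\sqrt\mu. \qquad∎$$

### A.4. Optimization and Weighted Degrees

**Lemma A.3.** *Let $\mathcal B=\prod_j(3\Delta/w_j)$. Take a rational polynomial $P$ of weighted degree at most $\Delta$, a rational box and a rational $\eta>0$. One can compute a rational point of the box where $P$ is within $\eta$ of its minimum over the box, in time polynomial in $\mathcal B$, $\Delta$ and the input length.*

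*Proof.* The number of monomials of weighted degree at most $(m+1)\Delta$ is at most

$$e^{m+1}\prod_j\big(1-e^{-w_j/\Delta}\big)^{-1}\le e^{m+1}\prod_j(2\Delta/w_j)\le\mathcal B^3. \tag{8}$$

An affine change of each variable makes the box $[-1,1]^m$. Let $r_j$ be the least integer with $2r_jw_j>\Delta$. Put $Q=P+\gamma\sum_jy_j^{2r_j}$ with $\gamma=\eta/(2m)$. It suffices to minimize $Q$ to within $\eta/2$.

*Critical points give eigenvalues.* At a critical point of $Q$,

$$y_j^{2r_j-1}=-\partial_jP(y)/(2r_j\gamma).$$

The right side has smaller weighted degree than the left. Call a monomial *reduced* if its exponent in each $y_j$ is at most $2r_j-2$. There are at most $\mathcal B$ reduced monomials, each of weighted degree at most $m\Delta$.

Go through the monomials counted in (8) by increasing weighted degree. One substitution, followed by the results already stored, expresses each nonreduced monomial as a combination of reduced ones. This identity is valid at every critical point. The recursion has depth at most $(m+1)\Delta$, so all coefficients have polynomial length. We obtain rational matrices $\mathsf M_j$ such that

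$$\mathsf M_j\mathbf v(y)=y_j\mathbf v(y)$$

at every critical point $y$, where $\mathbf v(y)$ is the vector of reduced monomials. It is nonzero because it has an entry $1$.

*Recovering the points.* Let $E_j$ be the set of real eigenvalues of $\mathsf M_j$. By the standard bounds on roots of integer polynomials, there is a polynomially bounded integer $b$ such that each $E_j$ lies in $[-2^b,2^b]$ and has gaps at least $2^{-b}$. Real roots can be approximated in time polynomial in the degree, the coefficient length and the number of digits required. Both facts are in Basu et al. (2006, Chapter 10).

Put $T=2^{2b+4}$. For a real critical point $y$, the number $\mu=\sum_jT^{-j}y_j$ is an eigenvalue of $\sum_jT^{-j}\mathsf M_j$, and $|T\mu-y_1|\le2^{-b-3}$. So $y_1$ is the element of $E_1$ nearest to $T\mu$. Subtracting it and repeating recovers $y_2,\dots,y_m$, and $O(mb)$ digits suffice for these comparisons. Applying this procedure to every real eigenvalue of $\sum_jT^{-j}\mathsf M_j$ gives at most $\mathcal B$ candidates, which include all real critical points.

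*The boundary.* A minimizer of $Q$ on the cube is a vertex, or a critical point of the restriction of $Q$ to a face, possibly the whole cube. There are $3^m\le\mathcal B$ faces, and each restriction has the same form as $Q$. List the candidates of every face, approximate them, clip them to the cube and keep the best. The Lipschitz constant of $Q$ on the cube has a polynomially bounded logarithm, so polynomially many digits suffice. ∎

## B. Proofs

### B.1. The Bias

**Lemma B.1.** *Let $\mathbf G$ be holomorphic, with norm at most $A'$, within distance $2r$ of $[-Z,Z]$. Suppose that on this interval $\mathbf G$ is real and $\|\mathbf G(v)\|\le2L_{\mathbf G}(1+|v|)$. If $\delta\le re^{-2A'L/r}/(2A'L)$ and $H\ge Z+r$, then the jet of $\mathbf G$ is admissible, and one can take $\Phi(1)=z_{\mathbf G}(x)$ in (5).*

*Proof.* Parametrize $x$ by arc length, and let $z^\varepsilon$ solve $dz=\varepsilon\,\mathbf G(z)^\top dx$ from $0$. Take $\varepsilon\in U_\delta$ and $\varepsilon_0=\Re\varepsilon$. Since $|\varepsilon_0|\le2$, Grönwall's lemma gives $1+|z^{\varepsilon_0}|\le e^{4L_{\mathbf G}L}\le Z$.

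Within distance $r$ of $[-Z,Z]$ we have $\|\mathbf G'\|\le A'/r$. As long as $h=|z^\varepsilon-z^{\varepsilon_0}|\le r$, it follows that $h'\le|\Im\varepsilon|A'+2A'h/r$. Hence $h\le|\Im\varepsilon|A'Le^{2A'L/r}<r$. So $z^\varepsilon$ exists along the whole path and has modulus at most $Z+r$.

Its terminal value $\Phi(\varepsilon)$ is holomorphic, by analytic dependence of solutions on parameters. Formula (4), applied to $\varepsilon x$ for small real $\varepsilon$, identifies the Taylor coefficients. ∎

For a process $h$ attached to the first individual, put $\|h\|^2=\mathbb E\int_0^\tau h^2Y^1dt$. We often omit the index $1$. Since the log-intensities are bounded by $B$,

$$c\,\|f_\theta-f_\star\|^2\le\mathrm{KL}(\theta)\le C\,\|f_\theta-f_\star\|^2\qquad(\theta\in\Theta_N). \tag{9}$$

**Proposition B.2.** *There are $\delta_0,H_0$, depending only on the structural constants, such that the following holds for $\delta\le\delta_0$ and $H\ge H_0$. If $g_\star$ is the jet of $\mathbf G_\star$, then $\theta_\star=(g_\star,\beta_\star)\in\Theta_N$ and*

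$$\mathrm{KL}(\theta_\star)\le C\big(\sigma(D)+\varrho^{-2N}\big).$$

*Proof.* **Approximation.** A path in $\mathcal X$ has $\ell_1$-length at most $\sqrt d\,L$. Under (a), therefore,

$$|z_k(g_\star,x)|\le\Gamma_k(\sqrt d\,L)^k/k!\le A\,2^{-k/2}.$$

The same estimate shows that the remainder in (4), with $\varphi=\mathrm{id}$, tends to $0$. The full series $\Phi(\varepsilon)=\sum_{k\ge1}z_k\varepsilon^k$ is thus bounded by $17A$ on $\{|\varepsilon|<4/3\}$, and $\Phi(1)=z_{\mathbf G_\star}(x)$. Under (b), apply Lemma B.1 with $A'=A$ and $r=\min(R,1)/3$. In both cases $g_\star$ is admissible, and Lemma A.1 gives

$$\sup_{x\in\mathcal X}|F_N(g_\star,x)-z_{\mathbf G_\star}(x)|\le C\varrho^{-N}.$$

**Discretization.** Put $h_k=t_{k+1}-t_k$. The field is Lipschitz, and it is bounded on the states that can be reached. So a piece of path with length at most $L_xh_k$ and increment $\xi$ moves a state $z$ to $z+\mathbf G_\star(z)^\top\xi+O(h_k^2)$.

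The true path and the polygon have the same increments on the grid. The distance $b_k$ between their states at $t_k$ therefore satisfies $b_0=0$ and $b_{k+1}\le(1+Ch_k)b_k+Ch_k^2$. Hence $b_k\le C\sum_jh_j^2$, and for $t\in(t_k,t_{k+1}]$,

$$\big|z_\star(t)-z_{\mathbf G_\star}(x^{D}_{[0,t]})\big|\le C\Big(h_k+\sum_jh_j^2\Big).$$

By Cauchy–Schwarz, $(\sum_jh_j^2)^2\le\tau\sigma(D)$. Squaring, integrating and using (9) completes the proof. ∎

### B.2. The Entropy of the Class

Let $\mathcal F=\{f_\theta:\theta\in\Theta_N\}$ and $\mathcal F_r=\{f\in\mathcal F:\|f-f_\star\|\le r\}$. We also view $f_\theta$ as the function $F_N(g,x)+\beta^\top w$ of $x\in\mathcal X$ and $\|w\|_\infty\le B_{\mathbf W}$, and write $\|\cdot\|_\infty$ for its supremum norm. Put

$$q=d(N+\log d)+s_0\log(es/s_0).$$

**Lemma B.3.** *For $0<\epsilon\le r$,*

$$\log\mathcal N(\mathcal F_r,\|\cdot\|,\epsilon)\le Cq\log(er/\epsilon),\qquad\text{and}\qquad\int_0^\infty\log\mathcal N(\mathcal F,\|\cdot\|_\infty,v)\,dv\le Cq.$$

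*Proof.* Fix a set of $s_0$ coordinates containing the support of $\beta$. There are at most $(es/s_0)^{s_0}$ choices. Give these coordinates the weight $\Delta=2N$. Then $\theta\mapsto f_\theta$ has weighted degree at most $\Delta$ in $m=dN+s_0$ variables, and (3) verifies the hypothesis of Lemma A.2. Apply that lemma in the span of $f_\star$, the signature coordinates and the static features. This proves the first bound.

For the second, let $v\le1$. By (7), there is $J\le\min(N,C\log(e/v))$ with $\|F_N(g,\cdot)-F_J(g,\cdot)\|_\infty\le v$ for all admissible $g$. The functions $F_J(g,\cdot)$ lie in a space of dimension at most $2d^J$. By John's theorem, this space has a Hilbert norm lying between $\|\cdot\|_\infty$ and $\sqrt{2d^J}\,\|\cdot\|_\infty$.

In that norm the functions lie in a ball of radius $Cd^{J/2}$. They depend on $dJ$ variables, with weighted degree at most $2J$. Lemma A.2 bounds their log-covering number at radius $v$ by

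$$2dJ\log(Cd^{J/2}/v)\le Cd\,(\log d)\log^2(e/v).$$

A volume argument in $\ell_1$ bounds the log-covering number of the static part by $s_0\log(es/s_0)+s_0\log(C/v)$. Together these covers give a cover of $\mathcal F$ of radius $Cv$. Since $\mathcal F$ has diameter at most $2B$, integration gives the claim. ∎

### B.3. A Uniform Deviation Bound

**Proposition B.4.** *For $u\ge1$, with probability at least $1-e^{-u}$, every $\theta\in\Theta_N$ satisfies*

$$|\mathrm{KL}_n(\theta)-\mathrm{KL}(\theta)|+|\ell^D_n(\theta)-\ell_n^\star-\mathrm{KL}_n(\theta)|\le\tfrac12\mathrm{KL}(\theta)+C\,\frac{q+u}n .$$

*Proof.* For $f=f_\theta$, the two quantities on the left are the absolute values of

$$X_f=\mathrm{KL}_n(\theta)-\mathrm{KL}(\theta),\qquad X'_f=\frac1n\sum_i\int_0^\tau(f^i-f^i_\star)\,dM^i .$$

Both are centred averages of i.i.d. variables, and both vanish at $f_\star$. They are continuous in $\theta$, hence separable.

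**Increments.** Let $f,f'\in\mathcal F\cup\{f_\star\}$ and $h=f-f'$, and suppose $|h|\le b$. Before centring, one summand of $X_f-X_{f'}$ has modulus at most $C\int|h|Y^1dt$. This variable is bounded by $Cb$ and has second moment at most $C\|h\|^2$.

For $X'$, normalize $b=1$ and put $\xi_t=\int_0^t|h|\,dN^1$. The process $h$ is predictable, so the martingale isometry and $\lambda_\star\le e^B$ give $\mathbb E\xi_\tau^2\le C\|h\|^2$. For $\xi\ge0$ and $0\le a\le1$,

$$\Psi(\xi+a)-\Psi(\xi)=(e^a-1)\big(\Psi(\xi)+\xi\big)+\Psi(a)\le2\Psi(\xi)+(\xi+a)^2-\xi^2 .$$

Summing over the jumps and taking expectations gives

$$\mathbb E\Psi(\xi_t)\le\mathbb E\xi_\tau^2+2e^B\int_0^t\mathbb E\Psi(\xi_v)\,dv .$$

The same inequality holds for the process stopped at its $k$-th jump, for which all terms are finite. Grönwall's lemma and monotone convergence yield $\mathbb E\Psi(\xi_\tau)\le C\|h\|^2$. Undoing the normalization, $\mathbb E\xi_\tau^p\le Cp!\,\|h\|^2b^{p-2}$ for all $p\ge2$.

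Now $|\int h\,dM^1|\le\xi_\tau+e^B\int|h|Y^1dt$. By Bernstein's inequality, each of $|X_f-X_{f'}|$ and $|X'_f-X'_{f'}|$ is at most

$$C\big(\|h\|\sqrt{v/n}+bv/n\big) \tag{10}$$

with probability at least $1-2e^{-v}$.

**Chaining.** Suppose $\mathcal F_r$ is nonempty and fix $f'\in\mathcal F_r$. Apply (10) to the pair $f',f_\star$. Apply the chaining bound to $\mathcal F_r$ with $\rho_2=C\|\cdot\|/\sqrt n$ and $\rho_1=C\|\cdot\|_\infty/n$. By Lemma B.3, and after adjusting constants, for $v\ge1$ we have with probability at least $1-e^{-v}$

$$\sup_{f\in\mathcal F_r}\big(|X_f|+|X'_f|\big)\le C\Big(r\sqrt{\frac{q+v}n}+\frac{q+v}n\Big).$$

**Peeling.** Use this with $r_j=2^j\sqrt{(q+u)/n}$ and $v_j=u+j+1$, for all $j\ge0$. The failure probabilities sum to less than $e^{-u}$. Given $f\in\mathcal F$, let $j$ be the least index with $f\in\mathcal F_{r_j}$. Then $r_j^2\le4\|f-f_\star\|^2+r_0^2$, and for any $\gamma>0$,

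$$|X_f|+|X'_f|\le C\big(2^j\sqrt{j+2}+j+2\big)r_0^2\le\gamma r_j^2+C_\gamma r_0^2 .$$

Choose $\gamma$ small and use (9). ∎

### B.4. General Statement and Proof of Theorem 3.1

**Theorem B.5.** *Let $N\ge1$ and $u\ge1$. With probability at least $1-e^{-u}$, the following holds for all $\theta,\theta_0\in\Theta_N$ and $\gamma\ge0$. If $\ell^D_n(\theta)\le\ell^D_n(\theta_0)+\gamma$, then*

$$\mathcal R_n(\theta)\le C\Big(\mathrm{KL}(\theta_0)+\gamma+\frac{d(N+\log d)+s_0\log(es/s_0)+u}{n}\Big).$$

*Proof.* Work on the event of Proposition B.4, and let $\eta=C(q+u)/n$ be its last term. Then

$$\tfrac12\mathrm{KL}(\theta)-\eta\le\ell^D_n(\theta)-\ell_n^\star\le\ell^D_n(\theta_0)-\ell_n^\star+\gamma\le\tfrac32\mathrm{KL}(\theta_0)+\eta+\gamma .$$

On the same event $\mathcal R_n(\theta)\le\frac32\mathrm{KL}(\theta)+\eta$. ∎

To obtain Theorem 3.1, take $\theta_0=\theta_\star$ and $\gamma=1/n$, and apply Proposition B.2. The chosen depth gives $\varrho^{-N}\le1/n$ and $N+\log d\le C\log n$. Integrating the tail gives the bound in expectation. ∎

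### B.5. Proof of Theorem 3.2

We prove a lower bound for each of the three terms of $\mathfrak r_n$. This suffices, since their maximum is at least a third of their sum.

In each construction the covariates are drawn at time $0$. An individual is followed until its first event or until $\tau$. Put $|h|^2=\mathbb E\int_0^\tau h^2dt$. Given the covariates, the probability of being at risk is at least $\exp(-\tau e^B)$. Clipping $\hat f$ to $[-B,B]$ does not increase its divergence. We may therefore assume that $\mathrm{KL}(\hat f)\ge c|\hat f-f_\star|^2$.

Consider two models with the same covariate law and log-intensities $f,f'$. The divergence between the laws of their samples is at most $Cn|f-f'|^2$, even if the full paths are revealed. If $M\ge2$ laws have pairwise divergences at most $(\log M)/16$, every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $M\ge3$ and from Pinsker's for $M=2$. We thus have the following principle.

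> (F) Suppose $M\ge2$ models share a covariate law, and their log-intensities have pairwise squared distances between $c\rho^2$ and $C\rho^2$. If $n\rho^2$ is at most a small enough constant times $\log M$, the minimax risk is at least $c\rho^2$.

Put $v=\sqrt{(L_x^2-1)/2}$ and $a=\frac12\min(A,L_{\mathbf G})$. Apart from the time channel, every channel, feature and parameter that is not mentioned is zero. We treat case (b) first.

**The grid.** Let $G_\star^1=a$ and $x^{(1)}(t)=\xi v\operatorname{dist}(t,D)$, where $\xi$ is a uniform sign. Then $f_\star(t)=\xi av\operatorname{dist}(t,D)$, while the sampled path does not depend on $\xi$. Every estimator therefore satisfies

$$|\hat f-f_\star|^2\ge a^2v^2\int_0^\tau\operatorname{dist}(t,D)^2dt=a^2v^2\sigma(D)/12 .$$

**The static features.** Let $\mathbf W$ be uniform on $\{\pm B_{\mathbf W}\}^s$. Use the sparse packing of Appendix A.1 if $s\ge4s_0$, and the packing of $\{0,1\}^{s_0}$ otherwise. This gives $M\ge2$ binary vectors $\nu$ with at most $s_0$ ones, with distances in $[s_0/4,2s_0]$ and $\log M\ge cs_0\log(es/s_0)$.

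Take $\beta_\nu=\eta\nu$ with $\eta^2=c_1\log(es/s_0)/n$. For small $c_1$ we have $\|\beta_\nu\|_1\le s_0\eta\le\sqrt{c_1}\le B_\beta$. The squared distances equal $\tau B_{\mathbf W}^2\|\beta_\nu-\beta_{\nu'}\|_2^2$. So (F) applies with $\rho^2=s_0\eta^2$ and gives $cs_0\log(es/s_0)/n$.

**The vector field.** If $d\ge3$, let $\mathcal C=\{2,\dots,d-1\}$ and $v'=v$. If $d=2$, let $\mathcal C=\{2\}$, which is the time channel, and $v'=1$. In both cases $|\mathcal C|\ge d/3$. Draw $U$ uniformly in $[0,1]$ and, independently, $\iota$ uniformly in $\mathcal C$. Set

$$x^{(1)}(t)=vU\min(t,\tau/2),\qquad x^{(\iota)}(t)=v't .$$

This path is $L_x$-Lipschitz. Put $b=av\tau/2$, $Q=\lfloor b\log n/(16\pi R)\rfloor$ and $\eta^2=c_1d/n$, with $c_1\le1$. For $\nu\in\{0,1\}^{\mathcal C\times\{1,\dots,Q\}}$ define

$$G_\nu^1=a,\qquad G^j_\nu(z)=\eta\sum_{r=1}^Q\nu_{j,r}\cos(2\pi rz/b)\quad(j\in\mathcal C).$$

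We have $\sqrt d\,\eta\le n^{-1/4}$. On the strip $|\Im z|<R$, the components in $\mathcal C$ have joint norm at most $\sqrt d\,\eta Qe^{2\pi QR/b}\le Qn^{-1/8}$. Their joint Lipschitz constant on $\mathbb R$ is at most $CQ^2n^{-1/4}$. Assumptions 3 and 4(b) therefore hold for large $n$.

The state satisfies $|z_\nu(t)-ax^{(1)}(t)|\le C\eta Q$, and $G^\iota_\nu$ is $C\eta Q^2$-Lipschitz. With $h=G^\iota_\nu-G^\iota_{\nu'}$, it follows that uniformly

$$z_\nu(t)-z_{\nu'}(t)=I(t)+O(\eta^2Q^3),\qquad I(t)=v'\int_0^th\big(bU\min(2u/\tau,1)\big)\,du .$$

Restrict $\nu$ to the packing of Appendix A.1, so that $\log M\ge dQ/24$. By orthogonality of the cosines, distinct $\nu,\nu'$ satisfy

$$\eta^2Q/8\le\mathbb E\,h(bU)^2\le\eta^2Q/2 .$$

On $[\tau/2,\tau]$ the function $I$ is affine with slope $v'h(bU)$. Hence $|I|^2\ge c\eta^2Q$. For $0<p\le1$ we have $\mathbb E\,h(pbU)^2\le p^{-1}\mathbb E\,h(bU)^2$. Since $p^{-1/2}$ is integrable, Minkowski's inequality gives $|I|^2\le C\eta^2Q$.

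The remainder is negligible, because $\eta^2Q^3/(\eta\sqrt Q)\le n^{-3/8}Q^{5/2}\to0$. With $\rho^2=\eta^2Q$ we have $n\rho^2\le24c_1\log M$. For small $c_1$, (F) gives the bound $cd(\log n)/n$.

**Case (a).** Run the same constructions with $a=\frac12\min(L_{\mathbf G},A/(dL))$ and $R=2eadL$. For large $n$, every component of every field is bounded by $2a$ on the strip. Apply Cauchy's estimate $k-1$ times, narrowing the strip by $R/(k-1)$ each time. On the whole real line this gives

$$|V_I\,\mathrm{id}|\le(2a)^k(e/R)^{k-1}(k-1)!\qquad(|I|=k).$$

Hence $(dL)^k\Gamma_k/k!\le A/k$. This proves (a), and the sequence tends to zero as Bleistein et al. (2024) require. The first and third constructions have $\mathbf W=0$, so they also meet the Euclidean bound on the static features. ∎

### B.6. Proof of Theorem 3.3

Take $N=\lceil\log n/\log\varrho\rceil$. We may assume that $n$ exceeds any given constant, since otherwise $\tilde\theta=0$ suffices by Proposition B.4.

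**Step 1: explicit constraints.** We construct four objects:

- variables $y_{j,r}$ of weight $r+1$, with $j\le d$ and $r$ below $N$ or $2N$;
- a rational box of polynomial description length;
- a rational linear map $y\mapsto g(y)$, where $g_{j,r}$ depends only on $y_{j,0},\dots,y_{j,r}$;
- $O(N)$ nonnegative rational polynomials $h_l$ of weighted degree at most $4N$.

They will have two properties.

(i) If $h_l(y)\le2$ for all $l$, then $g(y)$ is admissible.

(ii) Some $y_0$ in the box has $h_l(y_0)\le1$ for all $l$, and $\mathrm{KL}(g(y_0),\beta_\star)\le C(\sigma(D)+1/n)$.

*Case (a).* Take $g(y)=y$ and

$$h_k(g)=\frac{d^kL^{2k}}{(Ak!)^2}\sum_{|I|=k}a_I(g)^2\qquad(1\le k\le N).$$

Level $k$ of the signature has Euclidean norm at most $L^k/k!$. So $h_k(g)\le2$ implies $|z_k(g,x)|\le\sqrt2A\,2^{-k/2}$. If this holds for all $k\le N$, the polynomial $\sum_{k\le N}z_k\varepsilon^k$ satisfies (5) whenever $H\ge24A$. This is (i).

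By assumption $h_k(g_\star)\le1$, and it remains to find the box. If $|G_\star^j(0)|<1/n$ for all $j$, then $|z_\star^i|\le C\sqrt d/n$, and $y_0=0$ satisfies (ii). Otherwise choose a letter $l$ with $|G^l_\star(0)|\ge1/n$. Write $l^k$ for the word made of $k$ copies of $l$, and consider the series built from the true field,

$$p(u)=\sum_{k\ge1}a_{l^k}\frac{u^k}{k!},\qquad p_j(u)=\sum_{k\ge0}a_{l^kj}\frac{u^k}{k!}.$$

These are the Taylor series of the solution of $\dot z=G_\star^l(z)$, $z(0)=0$, and of $G_\star^j$ along that solution. By (a) and $d\ge2$, both converge and are bounded by $C$ on $|u|\le L$.

Since $|p'(0)|\ge1/n$, Rouché's theorem on the circle $|u|=c/n$ shows that $p$ has a holomorphic inverse on a disc of radius $c'/n^2$. The Taylor series of $G^j_\star$ is that of $p_j\circ p^{-1}$. Cauchy's estimate gives $|(g_\star)_{j,r}|\le(Cn^2)^{r+1}$. These bounds define the box. Then $y_0=g_\star$ satisfies (ii) by Proposition B.2.

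*Case (b).* For a positive integer $\kappa$, the rational function

$$\chi(z)=\frac{(2Z+z)^\kappa-(2Z-z)^\kappa}{(2Z+z)^\kappa+(2Z-z)^\kappa}$$

maps the lens $\Omega=\{|\arg\frac{2Z+z}{2Z-z}|<\frac\pi{2\kappa}\}$ conformally onto the unit disc, and $\chi(0)=0$. The lens contains $[-Z,Z]$. Fix $\kappa$ so large that $\Omega$ lies in the rectangle of (b). Let

$$p_y(\zeta)=\sum_{r<2N}y_{\cdot,r}\,\zeta^r,\qquad\mathbf G_y=p_y\circ\chi .$$

Let $g(y)$ be the jet of $\mathbf G_y$, and take the box $|y_{j,r}|\le3A$. The polynomials $h_l$ are

$$\frac{\|p_y(\zeta)\|^2}{9A^2}\qquad\text{and}\qquad\frac{2\,\|\mathbf G_y(v)\|^2}{3L_{\mathbf G}^2(1+|v|)^2}.$$

Here $\zeta$ runs over $O(N)$ rational points of the unit circle, chosen so that every point of the circle is within arc distance $1/(4N)$ of one of them. The point $v$ runs over a rational grid of $[-Z,Z]$ with small constant mesh.

Suppose all $h_l(y)\le2$. Bernstein's inequality for polynomials, $\max\|p_y'\|\le2N\max\|p_y\|$ on the circle, gives $\max\|p_y\|\le6\sqrt2A$. So $\|\mathbf G_y\|\le9A$ on $\Omega$, and $\mathbf G_y$ is $C$-Lipschitz on $[-Z,Z]$. For a fine enough mesh, the bound $\sqrt3L_{\mathbf G}(1+|v|)$ on the grid extends to $2L_{\mathbf G}(1+|v|)$ on the interval. Lemma B.1 now gives (i), for $\delta$ and $H$ determined by the structural constants.

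For (ii), let $p_\star=\mathbf G_\star\circ\chi^{-1}$, which is bounded by $A$ on the disc. Take for $p_{y_0}$ its de la Vallée Poussin mean, that is, twice the Fejér mean of order $2N$ minus the one of order $N$. This polynomial has real coefficients and degree less than $2N$. It is bounded by $3A$, so $y_0$ lies in the box and meets the first family of constraints.

It also shares its first $N$ coefficients with $p_\star$, so $g(y_0)=g_\star$. The Schwarz lemma gives $\|p_{y_0}(\zeta)-p_\star(\zeta)\|\le4A|\zeta|^N$. Since $\chi([-Z,Z])$ is compact in the disc, the second family of constraints holds for large $N$. Proposition B.2 completes (ii).

**Step 2: a polynomial likelihood.** Any $g$ is the jet of a smooth, compactly supported field. Applying (4) to $\varepsilon x$, with $\varphi=\mathrm{id}$ and with $\varphi=\exp$, shows that

$$\exp\Big(\sum_{k\le N}z_k(g,x)\varepsilon^k\Big)=1+\sum_{1\le|I|\le N}e_I(g)\,\mathbf S^I(x)\,\varepsilon^{|I|}+O(\varepsilon^{N+1}).$$

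Put $\Lambda_N(g,x)=1+\sum_{1\le|I|\le N}\omega_{N,|I|}\,e_I(g)\,\mathbf S^I(x)$. For admissible $g$, Lemma A.1 applied to $\Phi$ and to $e^\Phi$ gives

$$|\Lambda_N(g,x)-e^{F_N(g,x)}|\le C\varrho^{-N}\le C/n .$$

Fix $\beta$ with $\|\beta\|_1\le B_\beta$. Replace $e^{F_N}$ by $\Lambda_N$ in $\ell_n^D(g(y),\beta)$. The result is a polynomial in $y$ of weighted degree at most $2N$. Round its coefficients so that its values on the box change by at most $1/n$, and call the rounded polynomial $P_\beta$. For $y$ in the box with $g(y)$ admissible,

$$|P_\beta(y)-\ell_n^D(g(y),\beta)|\le C/n. \tag{11}$$

This polynomial can be computed in polynomial time. There are at most $2d^N=n^{O(1)}$ words, and $n^{O(d)}$ monomials by (8) and the estimate of $\mathcal B$ below. The signature of a polygon is a product of truncated tensor exponentials. The integrands are constant on each grid interval, so the time integrals are finite sums involving exposure times and event counts.

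**Step 3: minimization.** Let $\Xi\ge2\max|P_\beta|+1$ be the rational bound obtained by summing absolute values of the terms of $P_\beta$ over the box. Introduce variables $u_l\in[0,1]$ of weight $4N$. Apply Lemma A.3, with $\Delta=8N$ and $\eta=1/n$, to

$$P_\beta(y)+\Xi\sum_l\big(h_l(y)-u_l\big)^2 .$$

The cost is polynomial, because

$$\mathcal B\le\Big(\frac{(24N)^{2N}}{(2N)!}\Big)^d\,6^{O(N)}\le(12e)^{2dN}\,6^{O(N)}=n^{O(d)}.$$

Compare the output $y_\beta$ with the point $y=y_0$, $u_l=h_l(y_0)$. We get $P_\beta(y_\beta)\le P_\beta(y_0)+1/n$, and the sum of squares at the output is at most $1$. Hence $h_l(y_\beta)\le2$ for all $l$, and $g(y_\beta)$ is admissible by (i).

Run this for every $\beta\in(ns_0)^{-1}\mathbb Z^s$ with $\|\beta\|_1\le B_\beta$ and $\|\beta\|_0\le s_0$. There are at most $(Cns_0s)^{s_0}$ such vectors. Return the pair $\tilde\theta=(g(y_\beta),\beta)$ for which $P_\beta(y_\beta)$ is least.

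Rounding $\beta_\star$ toward zero gives a grid point $\beta_0$ with $\|\beta_0-\beta_\star\|_1\le1/n$. Put $\theta_0=(g(y_0),\beta_0)$. By (ii) and (9), $\mathrm{KL}(\theta_0)\le C(\sigma(D)+1/n)$. By (11), $\ell_n^D(\tilde\theta)\le\ell_n^D(\theta_0)+C/n$. Theorem B.5 completes the proof. ∎
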